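# A (7/4 + ε)-Approximation for the Robust Spanning Tree Problem with Interval Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the approximability of the robust spanning tree problem with interval data (RSTID), also called the minmax regret spanning tree problem. For every fixed $\varepsilon>0$, it gives a deterministic polynomial-time algorithm that finds a tree whose robust deviation is at most $7/4+\varepsilon$ times the optimum. The result holds for all connected graphs and all cost intervals with nonnegative rational endpoints, and hence for the central tree problem. The best previously published ratio is 2. The paper also shows that the graph structure is needed: on general matroids, no deterministic algorithm making polynomially many independence queries achieves a constant ratio below 2, even when all intervals are $[0,1]$.

**Keywords:** Robust spanning tree, central tree, interval data, approximation algorithm, local search.

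## 1 Introduction

A network must often be designed before the costs of its links are known. Under the *robust deviation* criterion [15], a design is compared with the best one in hindsight, and the goal is to minimize the largest possible difference in cost. The RSTID problem applies this criterion to spanning trees when each edge cost is only known to lie in an interval.

Aron and Van Hentenryck [1] proved that the problem is NP-hard. They showed that its restriction to intervals $[0,1]$ is the central tree problem of Deo [5], whose hardness is due to [4]. Averbakh and Lebedev [2] proved NP-hardness independently. This leaves the question of how close to the optimum an efficient algorithm can get. Kasperski and Zieliński [13] showed that a minimum spanning tree for the interval midpoints is a 2-approximation. Unless P = NP, the ratio cannot be reduced below $1153/1152$ [16], and this bound was recently raised to $1.00256937$ [14]. To our knowledge, no ratio below 2 has been published, even for central trees.

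This paper obtains the ratio $7/4+\varepsilon$, in polynomial time for each fixed $\varepsilon>0$ (Theorem 7.2). The algorithm exchanges a bounded number of edges at a time, guided by a potential that rewards a tree for containing small cuts of the graph. The potential averages a set function over random subsets of the tree. This device comes from the non-oblivious local search of Filmus and Ward [7] for submodular maximization, which was combined with a linear term in [17]. Here the function is supermodular, so an edge may be useful only together with others. The main work is to divide the missing edges of an optimal tree into bounded groups that keep enough small cuts intact, at all cost thresholds simultaneously.

Section 2 recalls the problem, and Section 3 expresses the robust deviation in terms of cuts. Section 4 presents the algorithm. Sections 5 and 6 bound the effects of removing and adding edges, and Section 7 derives the ratio. Section 8 considers matroids, and Section 9 gives concluding remarks.

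## 2 The RSTID Problem

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ vertices, possibly with parallel edges. Each edge has an interval $[\ell_e,u_e]$ with nonnegative rational endpoints. For a vector $c$ and an edge set $F$, write $c(F)=\sum_{e\in F}c_e$.

A **scenario** selects a cost from each interval. The **robust deviation** $\Delta(T)$ of a spanning tree $T$ is the maximum, over all scenarios, of the cost of $T$ minus the cost of a minimum spanning tree. Let $\mathrm{OPT}=\min_T\Delta(T)$.

Let $h(F)$ be the cost of a minimum spanning tree when the edges of $F$ are at their upper bounds and all others are at their lower bounds.

**Lemma 2.1 ([20]).** *Every spanning tree $T$ satisfies $\Delta(T)=u(T)-h(T)$. In particular, $\Delta(T)\ge u(T\setminus T')-\ell(T'\setminus T)$ for every spanning tree $T'$.*

**Theorem 2.2 ([13]).** *A minimum spanning tree $T_0$ for the costs $(\ell_e+u_e)/2$ satisfies $\Delta(T_0)\le2\,\mathrm{OPT}$.*

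## 3 Central Trees and Cuts

The **rank** $\rho(H)$ of a graph $H$ is its number of vertices minus its number of components. A **central tree** [5] is a spanning tree $T$ minimizing the rank of $(V,E\setminus T)$. When all intervals are $[0,1]$, this rank equals $\Delta(T)$ [1]. A good tree is then one that contains many independent cuts. We now extend this description to arbitrary intervals, viewing a cost threshold $t\ge0$ as time.

Let $b_e$ be the least $t\in[\ell_e,u_e]$ such that either $t=u_e$, or $e$ lies on a cycle whose edges all have lower bound at most $t$. Define
$$w_e=u_e-b_e,\qquad L_t=\{e:b_e\le t\},\qquad E_t=\{e:b_e\le t<u_e\}.$$
The edges of $E_t$ are **active** at time $t$. These sets change only at the **breakpoints** $b_e$ and $u_e$. Since $u_e\ge\ell_e+w_e$, Lemma 2.1 gives, for any two spanning trees,
$$\Delta(T)\ge\ell(T)-\ell(T')+w(T\setminus T').\tag{1}$$

For $F\subseteq E$, the **blocks** of $F$ at time $t$ are the components of $(V,L_t\setminus(F\cap E_t))$. The edge set of this graph is
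$$\{e\notin F:b_e\le t\}\cup\{e\in F:u_e\le t\},$$
so blocks only merge as time increases. Let $H_t(F)$ be the graph whose vertices are the blocks and whose edges are $F\cap E_t$. Loops and parallel edges are kept, and a loop contributes 2 to the degree. Put
$$\nu_t(F)=\rho(H_t(F)),\qquad \nu(F)=\int_0^\infty\nu_t(F)\,dt.$$

Thus $\nu_t(F)$ is the number of new components created by deleting $F\cap E_t$ from $(V,L_t)$. We use three standard properties of graph rank.

- The function $\nu_t$ is **supermodular**: the increase caused by adding an edge can only grow with the set to which it is added. This increase is 0 or 1, and it is 0 for an inactive edge.
- For $S\subseteq F$, the difference $\nu_t(F)-\nu_t(F\setminus S)$ is the rank of the spanning subgraph of $H_t(F)$ with edge set $S\cap E_t$.
- For $U\subseteq V$, the **$t$-cut** $\delta_t(U)$ is the set of edges of $L_t$ with exactly one endpoint in $U$. The $t$-cuts contained in $F\cap E_t$ form a vector space over $\mathrm{GF}(2)$ of dimension $\nu_t(F)$.

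**Lemma 3.1.** *Every spanning tree $T$ satisfies*
$$\Delta(T)=\ell(T)-h(\emptyset)+w(T)-\nu(T)\ \ge\ w(T)-\nu(T).\tag{2}$$
*Moreover, for all $F$ and $t$, the graph $H_t(F)$ has no vertex of degree 1, and*
$$\sum_{P:\ \deg P>0}(\deg P-2)\le2\bigl(|F\cap E_t|-\nu_t(F)\bigr).\tag{3}$$

*Proof.* Let $L'_t=\{e:\ell_e\le t\}$. By the definition of $b_e$, all edges of $L'_t\setminus L_t$ are bridges of $(V,L'_t)$.

By Kruskal's algorithm, a minimum spanning tree costs $\int_0^\infty(\kappa_t-1)\,dt$, where $\kappa_t$ counts the components formed by the edges of cost at most $t$. Raising $F$ from its lower to its upper bounds deletes $F\cap E_t$ and $F\cap(L'_t\setminus L_t)$ from $L'_t$. This increases $\kappa_t$ by $\nu_t(F)+|F\cap(L'_t\setminus L_t)|$. Hence
$$h(F)=h(\emptyset)+\nu(F)+b(F)-\ell(F).$$
Lemma 2.1 and $\ell(T)\ge h(\emptyset)$ now give (2).

Every active edge lies on a cycle of $L'_t$. This cycle avoids the bridges, so it lies in $L_t$. The contraction $H_t(F)$ therefore has no bridge, and in particular no vertex of degree 1. Its degrees sum to $2|F\cap E_t|$, and at least $\nu_t(F)$ of them are positive. This proves (3). □

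## 4 The Local Search Algorithm

Fix a power of two $N\ge16$, and let $\eta=1/N$ and $K=2N^3$. Give the edges labels that are uniform in $\{1,\dots,N\}$ and $(2K+1)$-wise independent. The standard construction [12] evaluates a random polynomial of degree at most $2K$ over the smallest binary field with at least $\max(|E|,N)$ elements, and keeps $\log_2N$ bits of each value. Its sample space has polynomial size for fixed $N$.

Let $W_i$ be the set of edges with label at most $i$. Define
$$\mu_t(F)=\max_{M\subseteq F}\bigl(\nu_t(M)-\eta|M|\bigr),$$
$$g_t(F)=\sum_{i=1}^N\frac1i\,\mathbf E\bigl[\mu_t(F\cap W_i)\bigr],\qquad g(F)=\int_0^\infty g_t(F)\,dt.$$
Informally, $g_t$ gives a small cut with $d$ edges a weight of about $1/d$, where $\nu_t$ gives it weight 1. The penalty $\eta|M|$ is what makes limited independence sufficient. The **potential** of a spanning tree is
$$\Phi(T)=\tfrac{13}{8}\,\ell(T)+w(T)-g(T).$$

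The algorithm uses a constant $q=q(N)$, which is specified in Section 6.

1. Compute the tree $T_0$ of Theorem 2.2. If $\Delta(T_0)=0$, return it. Otherwise set $T=T_0$ and $\theta=\eta\,\Delta(T_0)/n$.
2. While some spanning tree $T'$ satisfies $|T'\setminus T|\le q$ and $\Phi(T')\le\Phi(T)-\theta$, replace $T$ by $T'$.
3. Return $T$.

**Lemma 4.1.** *The function $g$ is supermodular, and adding an edge $e$ increases it by an amount in $[0,w_e]$. For fixed $N$ and $q$, the algorithm runs in deterministic polynomial time.*

*Proof.* Let $M_1$ and $M_2$ attain $\mu_t(F_1)$ and $\mu_t(F_2)$. Their union and intersection are feasible for $\mu_t(F_1\cup F_2)$ and $\mu_t(F_1\cap F_2)$, respectively. So $\mu_t$ inherits supermodularity from $\nu_t$, and so does $g$.

Adding $e$ increases $\mu_t(F\cap W_i)$ by an amount in $[0,1]$, and by 0 unless $e\in E_t\cap W_i$. Since $\sum_i\frac1i\cdot\frac iN=1$, the increase of $g$ lies in $[0,w_e]$.

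A value of $\mu_t$ can be computed in polynomial time by submodular function minimization [10]. We can therefore evaluate $g$ exactly, by enumerating the sample space and the intervals between breakpoints. Each iteration examines $|E|^{O(q)}$ trees.

Finally, adding $e$ also increases $w-g$ by an amount in $[0,w_e]$. By (1), every spanning tree $T$ thus satisfies
$$\Phi(T_0)-\Phi(T)\le\tfrac{13}8\bigl(\ell(T_0)-\ell(T)\bigr)+w(T_0\setminus T)\le\tfrac{13}8\Delta(T_0).$$
Hence there are at most $2Nn$ replacements. □

## 5 Removing Edges

Removing any one edge of a cut destroys that cut. The sum of the losses in $\nu$ over single removals can therefore count one cut many times. The next lemma shows that $g$ avoids this overcounting.

**Lemma 5.1.** *If $F$ is the disjoint union of $X$ and $Z$, then*
$$\sum_{e\in Z}\bigl(g(F)-g(F\setminus\{e\})\bigr)\le\nu(F)-\nu(X)+2\eta\,w(Z).$$

*Proof.* Fix $t$. Let $J$ be the spanning subgraph of $H_t(F)$ with edge set $Z\cap E_t$, and let $m=|Z\cap E_t|$. Then $\rho(J)=\nu_t(F)-\nu_t(X)$.

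Fix $i$ and an outcome $W$ of $W_i$, and let $M$ attain $\mu_t(F\cap W)$. All edges of $M$ are active. Removing $e$ decreases $\mu_t(F\cap W)$ by at most 1, and by 0 if $e\notin M$. So the sum of these decreases over $e\in Z$ is at most $|M\cap Z|$.

Put $F'=X\cup(Z\cap W)$, which contains $M$. For every $S\subseteq M\cap Z$, the optimality of $M$ and supermodularity give
$$\eta|S|\le\nu_t(M)-\nu_t(M\setminus S)\le\nu_t(F')-\nu_t(F'\setminus S).\tag{4}$$
The right side is the decrease in the number of components when $S$ is added to $J-W$. In particular, each edge of $M\cap Z$ joins two different components of $J-W$.

Call a component of $J-W$ **large** if more than $K$ edges of $J$ have an endpoint in it, and **small** otherwise. There are at most $2m/K$ large components. By (4), at most $2m/(K\eta)=\eta^2m$ edges of $M\cap Z$ join two large components. Every other edge $e\in M\cap Z$ satisfies the following event:

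> $\mathcal E_e$: the edge $e$ is in $W$, and one of its endpoints lies in a small component of $J-W$ that does not contain the other endpoint.

This event is decided by adaptively reading at most $2K+1$ labels. Read the label of $e$, then explore $J-W$ from each endpoint, stopping if more than $K$ edges of $J$ touch the vertices reached. Thus $\mathcal E_e$ has the same probability as under fully independent labels.

Let $\pi_e(p)$ be the probability that the endpoints of $e$ are disconnected in $J-e$ when every other edge is deleted independently with probability $p$. We obtain $\Pr[\mathcal E_e]\le(i/N)\,\pi_e(i/N)$. Summing over $i$ with weights $1/i$, and using that $\pi_e$ is nondecreasing with values in $[0,1]$,
$$\sum_{e\in Z}\bigl(g_t(F)-g_t(F\setminus\{e\})\bigr)\le\eta m+\sum_{e\in J}\frac1N\sum_{i=1}^N\pi_e(i/N)\le2\eta m+\sum_{e\in J}\int_0^1\pi_e(p)\,dp.$$

The last sum equals $\rho(J)$. Indeed, give the edges of $J$ independent uniform weights in $[0,1]$. An edge $e$ of weight $p$ belongs to the maximum spanning forest with probability $\pi_e(p)$, and this forest always has $\rho(J)$ edges. Integrating over $t$ completes the proof. □

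## 6 Adding Edges

We first bound the gain obtained by completing small cuts.

**Lemma 6.1.** *Let $X$ and $S$ be disjoint edge sets. Let $C_1,\dots,C_k$ be $t$-cuts contained in $(X\cup S)\cap E_t$, each with at most 7 edges. If the sets $C_j\cap S$ are linearly independent over $\mathrm{GF}(2)$, then*
$$g_t(X\cup S)-g_t(X)\ge\sum_{j=1}^k\Bigl(\frac1{|C_j|}-\eta\Bigr).$$

*Proof.* Let $M$ attain $\mu_t(X\cap W_i)$, and add to it all the cuts $C_j$ contained in $W_i$. These cuts are independent modulo the cuts contained in $M$. Hence
$$\mu_t((X\cup S)\cap W_i)-\mu_t(X\cap W_i)\ge\sum_{j:\ C_j\subseteq W_i}(1-\eta|C_j|).$$
A cut with $d\le7$ edges lies in $W_i$ with probability $(i/N)^d$. The claim follows from $1-\eta d>0$ and $\sum_i\frac1i(i/N)^d\ge\int_0^1p^{d-1}dp=1/d$. □

The next lemma is the core of the analysis. The partition it provides is used only in the proof and is never computed.

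**Lemma 6.2.** *There is a constant $q=q(N)$ with the following property. If $F$ is the disjoint union of $X$ and $Y$, then $Y$ has a partition $\mathcal S$ into sets of at most $q$ edges such that*
$$\sum_{S\in\mathcal S}\bigl(g(X\cup S)-g(X)\bigr)\ge\nu(F)-\nu(X)-\Bigl(\frac58+6\eta\Bigr)w(Y)-\frac{w(F)-\nu(F)}8.$$

*Proof.* Edges with $w_e=0$ are never active and can be made singletons, so assume that $Y$ has none. In this proof, "block" means a block of $F$, and degrees are taken in $H_t(F)$.

Let $J_t$ be the spanning subgraph of $H_t(F)$ with edge set $Y\cap E_t$. Put
$$m_t=|Y\cap E_t|,\qquad r_t=\rho(J_t)=\nu_t(F)-\nu_t(X)\le m_t.$$
The components of $J_t$, viewed as subsets of $V$, are called **regions**. They are the blocks of $X$, so they too only merge as time increases.

Steps 1–3 select a family of blocks of small degree. Steps 4–6 partition $Y$ so that, for most of these blocks, the edges they need stay together. Step 7 applies Lemma 6.1.

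**Step 1: Leaders.** Each edge $e\in Y$ has two **ends**, one located at each endpoint. They are **born** at all times $t\ge b_e$, and **present** when $e\in E_t$. Order all ends linearly so that an end with larger $u_e$ is higher. A present end is a **leader** if it is the highest present end in its block, but not in its region.

A block contains at most one leader. The number of leaders is the number of blocks with a present end minus the number of regions with one. This difference is $r_t$.

Suppose that a present end $x$ shares its block, or its region, with a higher present end. This remains true for as long as $x$ is present, because the higher end expires no earlier. Consequently, the times at which $x$ is a leader form a half-open interval $I_x$, which may be empty.

**Step 2: A forest common to all times.** Build a forest $\mathcal F$ on the set of ends. First join the two ends of each $e\in Y$ by an edge, also called $e$. Then scan the breakpoints $t$ in increasing order. While two born ends lie in the same block but in different components of the current forest, join them by a **link** dated $t$.

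A **cell** at time $t$ is a component of the graph on the born ends formed by the links dated at most $t$ and the edges $e\in Y$ with $u_e\le t$. Cells are subtrees of $\mathcal F$. Each cell is contained in a block, and in a cell at every later time.

Let $\mathcal F_t$ consist of the born ends, their edges from $Y$, and the links dated at most $t$. Two born ends are connected in $\mathcal F_t$ exactly when they lie in the same region. Suppose that $\mathcal F_t$ has $c$ components. Then $c+r_t$ blocks contain a born end. The cells are obtained by deleting $m_t$ edges from the forest $\mathcal F_t$, so there are $c+m_t$ cells. Hence at most $m_t-r_t$ blocks contain more than one cell.

Call $f\in Y\cap E_t$ **late** if $u_f-t\le\eta w_f$. Let $z_t$ be the number of late edges, so that $\int z_t\,dt=\eta\,w(Y)$. A block is **good** if it contains exactly one cell, has degree at most 7, and contains no end of a late edge. For a leader $x$ with block $P$ at time $t$, define
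$$v(x,t)=\begin{cases}\dfrac12-\dfrac{\deg P}{16}&\text{if $P$ is good,}\\[4pt]0&\text{otherwise.}\end{cases}$$
Lemma 3.1 gives $\deg P\ge2$, so $0\le v(x,t)\le3/8$.

The inequality $v(x,t)\ge\frac38-\frac{\deg P-2}{16}$ holds when $P$ is good and when $\deg P\ge8$. It thus fails for at most $m_t-r_t+2z_t$ leaders, each time by at most $3/8$. By (3) and $r_t\le m_t$,
$$\begin{aligned}\sum_xv(x,t)&\ge\tfrac38(2r_t-m_t-2z_t)-\tfrac18\bigl(|F\cap E_t|-\nu_t(F)\bigr)\\&\ge r_t-\tfrac58m_t-\tfrac34z_t-\tfrac18\bigl(|F\cap E_t|-\nu_t(F)\bigr).\end{aligned}$$
Writing $\Lambda=\sum_x\int_{I_x}v(x,t)\,dt$, we obtain
$$\Lambda\ge\nu(F)-\nu(X)-\Bigl(\frac58+\frac34\eta\Bigr)w(Y)-\frac{w(F)-\nu(F)}8.\tag{5}$$

**Step 3: Tokens.** Let $x$ be an end of $e$, and let $\sigma=\eta w_e$. Divide $I_x$ into consecutive half-open slots of length $\sigma$, numbered $1,\dots,k$, followed by a shorter remainder. For each $i$ with $3\le i\le k-1$, choose a time $s$ in slot $i$ that maximizes the step function $v(x,\cdot)$. If $v(x,s)>0$, create a **token** $\tau$ with the following data:

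- the leader $x_\tau=x$, time $s_\tau=s$, length $\sigma_\tau=\sigma$ and value $v_\tau=v(x,s)$;
- the good block $P_\tau$ containing $x$ at time $s$, and its cell $Q_\tau$;
- the **service slot** $i-2$ and the **guard slot** $i+1$.

For each end, the first two slots, the last slot and the remainder have total length at most $4\sigma$. Since $v\le3/8$ and each edge has two ends,
$$\sum_\tau\sigma_\tau v_\tau\ge\Lambda-3\eta\,w(Y),\qquad\sum_\tau\sigma_\tau\le\int r_t\,dt\le w(Y).\tag{6}$$

Let $B_\tau$ be the set of edges of $Y\cap E_s$ with an end in $P_\tau$, so that $|B_\tau|\le7$. The **demand** of $\tau$ is
$$D_\tau=\{f\in B_\tau:w_f\ge\sigma_\tau\}.$$
It contains $e$. No $f\in D_\tau$ is late at time $s$, and $x$ is the highest present end in $P_\tau$. Thus $\eta w_f<u_f-s\le u_e-s\le w_e$, and
$$\eta^2w_f\le\sigma_\tau\le w_f\qquad\text{for all }f\in D_\tau.\tag{7}$$
Let $\Gamma$ be the graph with vertex set $Y$ in which two elements are adjacent if they belong to a common demand.

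**Step 4: $\Gamma$ has maximum degree at most $36N^2$.** Fix an end $y$ of an edge $f$, and consider the tokens with $f\in D_\tau$ and $y$ in $P_\tau$. Throughout the guard slot of such a token, $x_\tau$ is the leader of the block containing $y$. A block has at most one leader, and tokens with the same leader have disjoint guard slots. So all these guard slots are pairwise disjoint.

By (7), they lie in $[b_f,b_f+3w_f]$ and have length at least $\eta^2w_f$. There are therefore at most $3N^2$ of them. Hence $f$ belongs to the demands of at most $6N^2$ tokens, and each demand has at most 6 other elements.

**Step 5: $\Gamma$ has treewidth at most 13.** Say that $\tau'$ is above $\tau$ if $s_\tau<s_{\tau'}$ and $Q_\tau\subseteq Q_{\tau'}$. Distinct tokens with the same time have different leaders and hence disjoint cells. It follows that two tokens with intersecting cells are comparable.

The tokens above $\tau$ thus form a chain. Let the parent of $\tau$ be the lowest of them or, if there is none, an artificial root with $B_{\mathrm{root}}=\emptyset$. Siblings have disjoint cells. Join two siblings if an edge of $\mathcal F$ joins their cells. Since these cells are disjoint subtrees of a forest, this creates no cycle. Extend the result to a **sibling tree** on each set of siblings.

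We now define a tree decomposition. Each token has a node $\tau^-$ with bag $B_\tau$ and a node $\tau^+$ with bag $B_\tau\cup B_{\mathrm{parent}(\tau)}$, and these nodes are adjacent. The root has only a minus node, whose bag is empty. For each $\tau$ with children, including the root, connect the plus nodes of the children by their sibling tree, and join one of them to $\tau^-$. The result is a tree whose bags have at most 14 elements, and every demand lies in a bag.

It remains to check that the nodes whose bags contain a given $f$ are connected. Let $y$ and $y'$ be the ends of $f$. Let $\Pi$ be the set of tokens with $y\in Q_\tau$ and $s_\tau<u_f$, and define $\Pi'$ likewise for $y'$. Each set is empty or a path along the parent relation, and $f\in B_\tau$ exactly when $\tau\in\Pi\cup\Pi'$.

Each such $\tau$ places $f$ in the bags of $\tau^-$, $\tau^+$ and the plus nodes of its children. This set of nodes is connected. The sets of two consecutive tokens on a path share a node.

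Suppose that both paths are nonempty, with top tokens $\tau$ and $\tau'$. These tokens are distinct: $f$ is an edge of the forest $\mathcal F$, so no cell contains both $y$ and $y'$ before time $u_f$. From time $u_f$ on, the two ends share a cell. Hence the tokens above $\tau$ are exactly those above $\tau'$, and $\tau,\tau'$ are siblings. Since $f$ joins their cells, $\tau^+$ and $\tau'^+$ are adjacent. This proves connectivity. Elements of $Y$ that are in no bag are isolated in $\Gamma$ and receive their own bags.

**Step 6: The partition.** A tree-partition of a graph is a partition of its vertices, indexed by the nodes of a tree, such that adjacent vertices lie in equal or adjacent parts. Every graph with treewidth at most $k$ and maximum degree at most $d$, where $k\ge3$ and $d\ge1$, has a tree-partition with parts of size at most $24kd$ ([6]; see also [19]).

Apply this result to $\Gamma$ with $d=36N^2$. The parts have size at most $a=312d$. Root the indexing tree. We use the shifting argument of Baker [3]. For a residue $j$ modulo $N$, delete the edges of $\Gamma$ joining depths $i$ and $i+1$, for all $i\equiv j\pmod N$.

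Each demand is a clique, so it lies in one part or in two adjacent parts. It therefore loses an edge for at most one residue. By (6), we can choose $j$ so that the tokens whose demands lose an edge have total length at most $\eta\,w(Y)$. Discard these tokens.

Let $\mathcal S$ be the partition of $Y$ into the components of the remaining graph. The demand of each surviving token lies in exactly one member of $\mathcal S$. A component meets a subtree of height less than $N$, and each part has neighbors in at most $ad$ other parts. So every member of $\mathcal S$ has at most $q=a(ad)^N$ elements.

**Step 7: The gain.** Fix $S\in\mathcal S$ and a time $t$. Consider the surviving tokens with $D_\tau\subseteq S$ whose service slot contains $t$. Their ends $x_\tau$ are distinct leaders at time $t$. We verify that the cuts $C_\tau=\delta_t(P_\tau)$ satisfy the hypotheses of Lemma 6.1.

We have $t<s_\tau-\sigma_\tau$ and $C_\tau\subseteq\delta_{s_\tau}(P_\tau)\subseteq F\cap E_{s_\tau}$. Thus $|C_\tau|$ is at most the degree of $P_\tau$ at time $s_\tau$, which is at most 7. Each $f\in C_\tau$ has $b_f\le t$ and $u_f>s_\tau$. So $f$ is active at time $t$ and $w_f\ge\sigma_\tau$. Hence $C_\tau\cap Y\subseteq D_\tau\subseteq S$.

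To prove independence, note that $P_\tau$ contains no end that is present at time $t$ and higher than $x_\tau$. Such an end would still be present at time $s_\tau$, when $x_\tau$ is the leader of $P_\tau$.

Take any nonempty subfamily of these tokens. Let $x$ be its highest leader, and let $U$ be the symmetric difference of its sets $P_\tau$. Exactly one of these sets contains $x$, so $x$ lies in $U$. Since $x$ is a leader at time $t$, its region contains a higher present end. That end lies in none of the sets, so it is outside $U$. As $U$ is a union of blocks at time $t$, some edge of $J_t$ leaves $U$. The sum over $\mathrm{GF}(2)$ of the sets $C_\tau\cap S=C_\tau\cap Y$ is $\delta_t(U)\cap Y$, which is therefore nonempty.

Lemma 6.1 now applies. For all $c>0$ we have $1/c\ge1/2-c/16$, because $(c-4)^2\ge0$. So $1/|C_\tau|\ge v_\tau$. Integrating over $t$, summing over $S$ and using (6),
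$$\sum_{S\in\mathcal S}\bigl(g(X\cup S)-g(X)\bigr)\ge\sum_{\tau\text{ surviving}}\sigma_\tau(v_\tau-\eta)\ge\Lambda-\Bigl(3+\frac38+1\Bigr)\eta\,w(Y).$$
Together with (5), this proves the lemma. □

## 7 The Approximation Ratio

We use the multiple exchange property to turn the sets of Lemma 6.2 into moves of the algorithm.

**Lemma 7.1 ([9]).** *Let $A$ and $O$ be spanning trees, and let $S\subseteq O\setminus A$. There is a set $S'\subseteq A\setminus O$ such that both $(A\setminus S')\cup S$ and $(O\setminus S)\cup S'$ are spanning trees.*

We can now prove the main result.

**Theorem 7.2.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given a connected graph whose cost intervals have nonnegative rational endpoints, returns a spanning tree $A$ with $\Delta(A)\le(7/4+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Run the algorithm of Section 4 with $N\ge30/\varepsilon$ and the constant $q$ of Lemma 6.2. Lemma 4.1 bounds its running time. We may assume that $\Delta(T_0)>0$. Let $A$ be the output and $O$ an optimal tree. Put
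$$X=A\cap O,\qquad Y=O\setminus A,\qquad Z=A\setminus O,\qquad\lambda=\ell(O)-\ell(A).$$
By (1),
$$\lambda+w(Y)\le\mathrm{OPT},\qquad-\lambda+w(Z)\le\Delta(A).\tag{8}$$
By (2),
$$\mathrm{OPT}-\Delta(A)=\lambda+w(Y)-w(Z)-\nu(O)+\nu(A).\tag{9}$$

Let $S_1,\dots,S_k$ be the partition of $Y$ given by Lemma 6.2 for $F=O$. Note that $k\le n$. Apply Lemma 7.1 to $S_1$ to obtain a set $Z_1$. Then repeat with $(O\setminus S_1)\cup Z_1$ in place of $O$ and with $S_2$, and so on. This yields a partition $Z_1,\dots,Z_k$ of $Z$ such that each $A_i=(A\setminus Z_i)\cup S_i$ is a spanning tree.

Since $X\subseteq A\setminus Z_i$ and $g$ is supermodular,
$$g(A_i)-g(A)\ge g(X\cup S_i)-g(X)-\sum_{e\in Z_i}\bigl(g(A)-g(A\setminus\{e\})\bigr).$$
Sum over $i$, and use Lemma 6.2, Lemma 5.1 with $F=A$, and the bound $w(O)-\nu(O)\le\mathrm{OPT}$ from (2). With $\xi=6\eta\,(w(Y)+w(Z))$, we get
$$\sum_i\bigl(g(A_i)-g(A)\bigr)\ge\nu(O)-\nu(A)-\tfrac58w(Y)-\tfrac18\mathrm{OPT}-\xi.$$

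The algorithm stopped at $A$, so $\Phi(A_i)-\Phi(A)>-\theta$ for each $i$. Using (9) and then (8),
$$\begin{aligned}-n\theta&\le\tfrac{13}8\lambda+w(Y)-w(Z)-\sum_i\bigl(g(A_i)-g(A)\bigr)\\&\le\mathrm{OPT}-\Delta(A)+\tfrac58\bigl(\lambda+w(Y)\bigr)+\tfrac18\mathrm{OPT}+\xi\\&\le\tfrac74\mathrm{OPT}-\Delta(A)+\xi.\end{aligned}$$
Theorem 2.2 gives $n\theta\le2\eta\,\mathrm{OPT}$, and (8) gives $\xi\le6\eta(\mathrm{OPT}+\Delta(A))$. Since $\eta\le1/16$,
$$\Delta(A)\le\frac{7/4+8\eta}{1-6\eta}\,\mathrm{OPT}\le\Bigl(\frac74+30\eta\Bigr)\mathrm{OPT}\le\Bigl(\frac74+\varepsilon\Bigr)\mathrm{OPT}.\qquad\square$$

Taking all intervals equal to $[0,1]$ gives the following consequence.

**Corollary 7.3.** *For every fixed $\varepsilon>0$, the central tree problem has a deterministic polynomial-time $(7/4+\varepsilon)$-approximation.*

## 8 The Problem on Matroids

The problem can be posed for the bases of any matroid, and the midpoint guarantee of [13] still holds there. With intervals $[0,1]$, the robust deviation of a base is the rank of its complement. This section shows that Theorem 7.2 does not extend to that setting. The proof is a standard hidden-set argument, as in [8, 18].

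**Theorem 8.1.** *No deterministic algorithm making polynomially many independence queries achieves a constant ratio below 2 on all matroids, even when all intervals are $[0,1]$.*

*Proof.* Fix $0<\gamma<1/2$. Run the algorithm on the uniform matroid of rank $r$ on a set $E$ of size $2r$, and let $B$ be its output. For an $r$-element set $F\subseteq E$, let $M_F$ be the matroid whose independent sets $I$ are those with $|I|\le r$ and $|I\cap F|\le(1/2+\gamma)r$.

If $F$ is uniformly random, a fixed set of size at most $r$ is dependent in $M_F$ with probability at most $e^{-2\gamma^2r}$, by Hoeffding's bound for sampling without replacement [11]. For large $r$, some $M_F$ therefore agrees with the uniform matroid on all queried sets, on $B$, and on $E\setminus B$.

On this $M_F$, the algorithm again returns $B$, whose robust deviation is $r$. The base $E\setminus F$ has robust deviation at most $(1/2+\gamma)r$. Since $\gamma$ can be arbitrarily small, the claim follows. □

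## 9 Conclusion

This paper showed that, for each fixed $\varepsilon>0$, the RSTID problem and the central tree problem can be approximated within $7/4+\varepsilon$ in deterministic polynomial time. The improvement over the midpoint tree rests on the small cuts of graphs, and it is impossible for deterministic algorithms that access a general matroid through polynomially many independence queries. The exponent of the running time is very large, so the algorithm is of theoretical interest only. Assuming P ≠ NP, the approximation threshold lies between $1.00256937$ [14] and $7/4$. Its exact value remains open.
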